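\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\col}{\operatorname{col}}

\title{A globally convergent fixed-stepsize primal-dual algorithm for distributed GNE seeking under nonlinear convex constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distributed generalized Nash equilibrium (GNE) seeking with nonlinear coupling constraints, where the standard primal-dual algorithm can diverge under every fixed stepsize. We design an explicit algorithm that converges from every initial condition. Its stepsize is fixed, and is determined only by the Lipschitz constant of the pseudo-gradient, the number of constraints and the norm of the graph Laplacian. The constraints are convex, have locally Lipschitz gradients and satisfy Slater's condition, but may grow arbitrarily fast. The game is strongly monotone, or monotone with bounded action sets, and the graph is undirected and connected. Each agent linearizes its constraints at a moving average, whose window is either fixed above a game-dependent threshold or tuned from local data. For strongly monotone games with polyhedral action sets, and with such fixed windows or restarted self-tuned windows, accuracy $\varepsilon$ is reached in $O(1+R_0+\log(1/\varepsilon))$ iterations. Here $R_0$ is the initial distance from equilibrium, and the hidden constant is independent of the initial condition. Neither linear independence of the constraint gradients nor strict complementarity is needed. Finally, the results for strongly monotone games are carried over to partial-decision information.
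\end{abstract}

\section{Introduction}

Games with shared constraints describe self-interested agents that draw on common resources, such as line capacities in a power grid or bandwidth in a communication network. Their standard solution concept is the GNE \cite{FK,FP}. When the shared constraints are affine, operator splitting gives distributed algorithms that converge globally with fixed stepsizes \cite{YP,Pavel}, and linear rates are available under further conditions \cite{ML}. Many physical limits, however, are nonlinear.

For nonlinear convex constraints, the continuous-time primal-dual dynamics remain globally convergent \cite{BG}, but their Euler discretization does not. The curvature of a constraint is multiplied by a dual variable that has no a priori bound. In optimization, the discretized algorithm is semi-globally exponentially stable under regularity conditions \cite{BNP,RBNP}. For games, Li, Pavel, Antsaklis and Lin \cite{LPAL} proved semi-global convergence with a fixed stepsize. They obtained global convergence for affine constraints, and for Lipschitz constraints with diminishing stepsizes. They also gave a game with quadratic constraints in which every fixed stepsize produces divergent trajectories, and they left open the design of a globally convergent fixed-stepsize algorithm for nonlinear coupling constraints.

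The known remedies each give something up. Projecting onto a large ball requires a bound on an equilibrium and its multiplier, and a stepsize matched to the constraints on that ball. Proximal methods solve nonlinear subproblems at each iteration \cite{GZ}. Adaptive and backtracking methods vary the stepsize, either centrally \cite{Malitsky,BDK,OTL} or, for optimization problems, over a network \cite{XAG}. The distributed method of Tatarenko, Latafat and Bemporad \cite{TLB} combines a constant stepsize with vanishing regularization. It assumes a Lipschitz penalty gradient and bounded action sets, and has rate $O(1/t)$. Closest to our technique are the centralized methods of Zhang and Lan \cite{ZL} for optimization and of Wu, Luo and Ouyang \cite{WLO} for variational inequalities, which linearize the constraints at averaged points. Both assume Lipschitz constraint gradients on the whole domain, and both choose or search for stepsizes according to the constraint curvature.

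This paper answers the question of \cite{LPAL} with an explicit, single-loop algorithm. The contributions are the following.
\begin{enumerate}[label=\arabic*),leftmargin=1.6em]
\item We prove global convergence for every fixed stepsize $\gamma\le 1/(4\max\{\theta+\sqrt m,k_L\})$, where $\theta$ is the Lipschitz constant of the pseudo-gradient, $m$ is the number of constraints and $k_L$ is the norm of the Laplacian. One stepsize thus serves all convex constraints with locally Lipschitz gradients and a Slater point. The game may be strongly monotone, or monotone with bounded action sets. The only other parameters are averaging windows, which are either fixed above a game-dependent threshold or tuned by each agent without coordination.

\item For strongly monotone games with polyhedral action sets, which include the games of \cite{LPAL}, we prove linear convergence after $O(1+R_0)$ iterations, at a rate independent of the initial condition. This holds for sufficiently long fixed windows and for restarted self-tuned windows. The latter use no bound on the constraints or multipliers. Slater's condition is the only constraint qualification.

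\item For strongly monotone games, we extend both results to partial-decision information, with a sufficiently large consensus gain and a correspondingly smaller stepsize.

\item We show by examples that, for this algorithm, the transient can last a time proportional to $R_0$, and that a fixed window below a constant fraction of our threshold can be unstable.
\end{enumerate}

Section \ref{sec:basics} collects notation and standard facts, and Section \ref{sec:setup} presents the game and the algorithm. Global convergence is proved in Section \ref{sec:global}, and the linear rate in Section \ref{sec:linear}. Section \ref{sec:partial} treats partial-decision information, Section \ref{sec:examples} contains the examples, and Section \ref{sec:conclusion} concludes.

\section{Terminologies and basics}\label{sec:basics}

\emph{Notation:} We write $\|\cdot\|$ for the Euclidean or spectral norm, $\otimes$ for the Kronecker product, $1_N$ for the vector of ones, and $\col\{\cdot\}$ for a stacked vector. Vector inequalities and the positive part $[\cdot]_+$ are componentwise.

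\emph{Projection:} For a nonempty closed convex set $\Omega$, let $P_\Omega$ be the projection and $\mathcal N_\Omega(x)$ the normal cone, which is empty if $x\notin\Omega$. Then $\xi-P_\Omega(\xi)\in\mathcal N_\Omega(P_\Omega(\xi))$. If $\Omega$ is a polyhedron and $x^*\in\Omega$, then $\mathcal N_\Omega(x^*)$ is a polyhedral cone that contains $\mathcal N_\Omega(x)$ for all $x$ near $x^*$. The whole space counts as a polyhedron.

\emph{Monotone operator:} A map $F$ is $\mu$-strongly monotone on $\Omega$ if $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ on $\Omega$. We allow $\mu=0$, which means that $F$ is monotone.

\emph{Linear inequalities:} If the system $Av\le b$ is solvable, there is $C$ such that every $v$ is within $C\|[Av-b]_+\|$ of a solution (Hoffman's bound \cite{Hoffman}). If it is not solvable, Farkas' lemma gives $\inf_v\|[Av-b]_+\|>0$.

\emph{Graph theory:} Let $L_G$ be the Laplacian of a connected undirected weighted graph on $N$ nodes, and put $L:=L_G\otimes I_m$ and $k_L:=\|L\|$. The kernel of the symmetric matrix $L$ is $\{1_N\otimes a:a\in\R^m\}$, and its range consists of the vectors whose $N$ blocks sum to zero.

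\section{Formulation and algorithm}\label{sec:setup}

\subsection{Game setup}

Each agent $i\in\mathcal I=\{1,\dots,N\}$ chooses $x^i\in\Omega_i\subset\R^{n_i}$. Put $x=\col\{x^i\}\in\R^n$ and $\Omega=\prod_i\Omega_i$. Given the actions $x^{-i}$ of the others, agent $i$ solves
\begin{equation}\label{game}
\min_{x^i\in\Omega_i}J_i(x^i,x^{-i})\quad\text{s.t.}\quad g(x):=\sum_{l\in\mathcal I}g_l(x^l)\le0,
\end{equation}
where $g_i:\R^{n_i}\to\R^m$ is private to agent $i$. Let $X:=\{x\in\Omega:g(x)\le0\}$, and let $F(x):=\col\{\nabla_{x^i}J_i(x)\}$ be the pseudo-gradient. A variational GNE (v-GNE) is a point $x^*\in X$ with $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in X$.

\begin{assumption}\label{ass:convex}\leavevmode
\begin{enumerate}[label=\textnormal{(A\arabic*)}]
\item Each $\Omega_i$ is closed and convex, and $J_i$ is differentiable and convex in $x^i$.
\item Each component of $g_i$ is convex on $\R^{n_i}$ and has a locally Lipschitz gradient.
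\item There is $x^\circ\in\Omega$ with $g(x^\circ)<0$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:monotone}
On $\Omega$, the map $F$ is $\theta$-Lipschitz and $\mu$-strongly monotone for some $\mu\ge0$. If $\mu=0$, then $\Omega$ is bounded.
\end{assumption}

\begin{assumption}\label{ass:graph}
The agents communicate over a connected undirected graph.
\end{assumption}

These assumptions are in force throughout. The setting of \cite{LPAL} is the case $\Omega=\R^n$, $\mu>0$ and $g_i\in C^2$.

\subsection{Distributed primal-dual algorithm}

Until Section \ref{sec:partial}, each agent can evaluate its partial gradient at the current action profile. For $j=(i,k)\in\mathcal J:=\mathcal I\times\{1,\dots,m\}$, let $G_j$ be the $k$th component of $g_i$. When $i$ and $j$ occur in one formula, $i$ is the agent that owns $j$. Put
\[
G(x):=\col\{G_j(x^i)\}_{j\in\mathcal J},\qquad Ex:=\col\{x^i\}_{j\in\mathcal J}.
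\]
The matrix $E$ makes $m$ copies of each action, so $\|E\|=\sqrt m$. For every $x$ there is $z\in\R^{Nm}$ with
\begin{equation}\label{share}
Lz-G(x)=-\tfrac1N\,1_N\otimes g(x).
\end{equation}
Hence $g(x)\le0$ if and only if $G(x)\le Lz$ for some $z$. This says that $(x^i,-(Lz)^j)$ belongs to
\[
\mathcal C_j:=\{(y,r)\in\R^{n_i}\times\R:G_j(y)+r\le0\}
\]
for all $j$. With $\ell_j(y;q):=G_j(q)+\langle\nabla G_j(q),y-q\rangle$, we replace $\mathcal C_j$ by an intersection of two halfspaces,
\[
\mathcal H_j(q):=\{(y,r):\ell_j(y;q)+r\le0,\ \ \ell_j(y;0)+r\le0\}\supset\mathcal C_j .
\]

Besides $x^i$, agent $i$ keeps, for each of its indices $j$, two scalars $z^j,\lambda^j$, two vectors $p^j,u^j\in\R^{n_i}$, and a window $\tau^j\ge1$. Write $\hat x_t:=2x_t-x_{t-1}$, define $\hat z_t,\hat p_t,\hat\lambda_t$ likewise, and put $\hat F_t:=2F(x_t)-F(x_{t-1})$. The algorithm is
\begin{equation}\label{alg}
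\left\{
\begin{aligned}
x_{t+1}&=P_\Omega\big(x_t-\gamma\hat F_t-\gamma E^\top\hat p_t\big),\\
z_{t+1}&=z_t+\gamma L\hat\lambda_t,\\
q_t^j&=(\tau_t^ju_t^j+\hat x_t^i)/(\tau_t^j+1),\\
(y_t^j,r_t^j)&=P_{\mathcal H_j(q_t^j)}\big(\hat x_t^i+p_t^j/\gamma,\ \lambda_t^j/\gamma-(L\hat z_t)^j\big),\\
p_{t+1}&=p_t+\gamma(E\hat x_t-y_t),\\
\lambda_{t+1}&=\lambda_t-\gamma(L\hat z_t+r_t),\\
u_{t+1}^j&=(\tau_t^ju_t^j+y_t^j)/(\tau_t^j+1),
\end{aligned}\right.
\end{equation}
with a fixed stepsize
\begin{equation}\label{step}
0<\gamma\le\frac1{4\max\{\theta+\sqrt m,\ k_L\}}.
\end{equation}
Let $w:=(x,z,p,\lambda)$. An initial condition is any triple $(w_{-1},w_0,u_0)$ with $x_{-1},x_0\in\Omega$.

To choose the windows, an agent may measure its linearization error
\[
\epsilon_t^j:=(\tau_t^j+1)\big(G_j(u_{t+1}^j)-\ell_j(u_{t+1}^j;q_t^j)\big)\ge0 .
\]
We say that $j$ raises an \emph{alarm} at time $t$ if
\begin{equation}\label{alarm}
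32\gamma\lambda_{t+1}^j\epsilon_t^j>\|p_{t+1}^j-p_t^j\|^2 .
\end{equation}
Put $\chi_t^j:=1$ in that case, and $\chi_t^j:=\min\{\epsilon_t^j,1\}$ otherwise. We consider three rules.
\begin{enumerate}[label=(W\arabic*),leftmargin=3em]
\item \emph{Fixed:} $\tau_t^j=\tau_0^j\ge1$ for all $t$.
\item \emph{Self-tuned:} $\tau_0^j=1$ and $(\tau_{t+1}^j)^2=(\tau_t^j)^2+\chi_t^j$.
\item \emph{Restarted:} as in (W2), except that $\tau_{t+1}^j=1$ when $t+1$ is a power of two.
\end{enumerate}
The \emph{periods} of (W3) are $\{0\}$ and the integer intervals $[K,2K)$ with $K=1,2,4,\dots$. Under (W2), the whole time axis is one period.

\begin{remark}
In one iteration, agent $i$ evaluates its partial gradient once, linearizes each of its $G_j$ once, and sends its components of $z$ and $\lambda$ to its neighbors once. Rules (W2) and (W3) need one further value of $G_j$ and no communication. The projection onto two halfspaces has a closed form \cite{Ouyang}. If the second halfspace is inactive and $a=\nabla G_j(q_t^j)$, it gives
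\[
\lambda_{t+1}^j=\frac{\big[\lambda_t^j+\langle a,p_t^j\rangle+\gamma\ell_j(\hat x_t^i;q_t^j)-\gamma(L\hat z_t)^j\big]_+}{1+\|a\|^2},\qquad p_{t+1}^j=\lambda_{t+1}^ja .
\]
The windows only decide where a constraint is linearized. They have no effect on $w_t$ when the constraints are affine.
\end{remark}

\begin{remark}
With $\mathcal C_j$ in place of $\mathcal H_j(q_t^j)$, the update of $w_t$ is the forward-reflected-backward method of Malitsky and Tam \cite{MT}. Replacing a convex set by a halfspace goes back, for variational inequalities, to Fukushima \cite{Fukushima}, who used diminishing stepsizes. The averaged linearization point follows \cite{ZL,WLO}, and the accumulation in (W2) is modeled on AdaGrad \cite{DHS}.
\end{remark}

Let $\mathcal S$ be the set of $w^*=(x^*,z^*,p^*,\lambda^*)$ such that
\begin{equation}\label{KKT}
\begin{gathered}
\nu^*:=-F(x^*)-E^\top p^*\in\mathcal N_\Omega(x^*),\qquad L\lambda^*=0,\qquad p^{j,*}=\lambda^{j,*}\nabla G_j(x^{i,*}),\\
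\lambda^*\ge0,\qquad G(x^*)\le Lz^*,\qquad\langle\lambda^*,Lz^*-G(x^*)\rangle=0 .
\end{gathered}
\end{equation}
Together with $u=Ex^*$, each such point is an equilibrium of \eqref{alg} for all windows.

\begin{lemma}\label{lem:KKT}
The set $\mathcal S$ is nonempty and closed, and its $x$-components are exactly the v-GNEs of \eqref{game}. The vectors $x^*$, $p^*$, $\lambda^*$ and $Lz^*$ are bounded over $\mathcal S$.
\end{lemma}

\begin{proof}
Closedness follows from \eqref{KKT}. By Assumption \ref{ass:monotone}, the set of v-GNEs is nonempty and bounded, and it is a singleton if $\mu>0$ \cite{FP}. By (A3), $x^*\in X$ is a v-GNE if and only if some $\lambda_c\ge0$ satisfies $-F(x^*)-\nabla g(x^*)^\top\lambda_c\in\mathcal N_\Omega(x^*)$ and $\langle\lambda_c,g(x^*)\rangle=0$. Such a pair gives a point of $\mathcal S$, with $\lambda^*=1_N\otimes\lambda_c$ and $z^*$ from \eqref{share}. Conversely, \eqref{KKT} forces $\lambda^*=1_N\otimes\lambda_c$, and summing over the agents recovers these conditions.

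Testing the normal cone inclusion at $x^\circ$ and using convexity gives $-\langle\lambda_c,g(x^\circ)\rangle\le\langle F(x^*),x^\circ-x^*\rangle$. This bounds $\lambda^*$, and hence $p^*$. The entries of $Lz^*$ sum to zero and are bounded below by those of $G(x^*)$, so they are bounded.
\end{proof}

We set
\[
\Lambda:=\sup_{w^*\in\mathcal S}\max_j\lambda^{j,*},\qquad R_0:=\dist(w_0,\mathcal S)+\|w_0-w_{-1}\|+\|u_0-Ex_0\| .
\]
From now on, constants written $C$ or hidden in $O(\cdot)$ may change from line to line. They may depend on the game, the graph, $\gamma$ and, under (W1), the chosen windows. They never depend on $t$, on the initial condition, or on the choice of $w^*\in\mathcal S$.

\section{Global convergence}\label{sec:global}

The following theorem is our first main result. The rest of the section proves it.

\begin{theorem}\label{thm:global}
Let Assumptions \ref{ass:convex}, \ref{ass:monotone} and \ref{ass:graph} hold, and let $\gamma$ satisfy \eqref{step}. There is $\bar\tau\ge1$, depending only on the game, the graph and $\gamma$, with the following property. Under \textnormal{(W1)} with all $\tau_0^j\ge\bar\tau$, or under \textnormal{(W2)}, and for every initial condition, the sequence $\{w_t\}$ generated by \eqref{alg} converges to a point of $\mathcal S$, and the windows stay bounded. In particular, $\{x_t\}$ converges to a v-GNE of \eqref{game}.
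\end{theorem}

\begin{remark}
Under (W1) the algorithm is time-invariant, and no parameter depends on the initial condition. Under (W2) the agents need only upper bounds on $\theta$ and $k_L$. They need no Slater point, no bound on the multipliers, and no Lipschitz constant of $g_i$ or $\nabla g_i$.
\end{remark}

\subsection{Technical preliminaries}

Define
\[
B(w):=\big(F(x)+E^\top p,\ -L\lambda,\ -Ex,\ Lz\big),\qquad B_t:=B(w_t),\qquad\Delta_t:=w_{t+1}-w_t .
\]
The map $B$ is the sum of $(F(x),0,0,0)$ and a skew-symmetric linear map. It acts separately on $(x,p)$ and $(z,\lambda)$, so by \eqref{step} it is $1/(4\gamma)$-Lipschitz for $x\in\Omega$. Algorithm \eqref{alg} gives
\begin{equation}\label{compact}
\Delta_t=-\gamma(2B_t-B_{t-1}+d_t),\qquad d_t:=(\nu_t,0,y_t,r_t),\qquad\nu_t\in\mathcal N_\Omega(x_{t+1}).
\end{equation}
Write $v:=(p,\lambda)$, $\zeta:=(y,r)$ and $\mathcal C:=\prod_j\mathcal C_j$. The vector $v_{t+1}^j$ is normal to $\mathcal H_j(q_t^j)$ at $\zeta_t^j$. Therefore $\lambda_{t+1}\ge0$ and
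\begin{equation}\label{normal}
\langle v_{t+1},\zeta_t-\zeta\rangle\ge0\qquad\text{for all }\zeta\in\mathcal C .
\end{equation}

For $w^*\in\mathcal S$, put $\tilde w:=w-w^*$, $\tilde x:=x-x^*$ and $\zeta^*:=(Ex^*,-Lz^*)\in\mathcal C$, and define
\begin{align*}
V_t&:=\|\tilde w_t\|^2-2\gamma\langle B_t-B_{t-1},\tilde w_t\rangle+\tfrac12\|\Delta_{t-1}\|^2,\\
e_t&:=\tfrac14\|\Delta_t\|^2+\tfrac14\|\Delta_{t-1}\|^2+2\gamma\mu\|\tilde x_{t+1}\|^2,\\
\Pi_t&:=\langle\nu_t,\tilde x_{t+1}\rangle+\langle v_{t+1},\zeta_t-\zeta^*\rangle\ge0,\\
\omega_t^j&:=\lambda^{j,*}\big(\ell_j(y_t^j;x^{i,*})+r_t^j\big).
\end{align*}
The term $\omega_t^j$ accounts for the relaxed projection: it would be nonpositive if $\zeta_t^j$ belonged to $\mathcal C_j$. Young's inequality gives
\begin{equation}\label{sandwich}
\tfrac34\|\tilde w_t\|^2+\tfrac14\|\Delta_{t-1}\|^2\le V_t\le\tfrac54\|\tilde w_t\|^2+\tfrac34\|\Delta_{t-1}\|^2 .
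\end{equation}
By \eqref{compact},
\begin{equation}\label{identity}
B_{t+1}+d_t=(B_{t+1}-B_t)-(B_t-B_{t-1})-\Delta_t/\gamma .
\end{equation}
Reading this by components, we see that
\begin{equation}\label{residual}
F(x_{t+1})+E^\top p_{t+1}+\nu_t,\quad L\lambda_{t+1},\quad y_t-Ex_{t+1},\quad r_t+Lz_{t+1}\quad\text{are all }O(\sqrt{e_t}).
\end{equation}

\begin{lemma}\label{lem:basic}
For every $w^*\in\mathcal S$ and $t\ge0$,
\[
V_{t+1}-V_t\le-e_t-2\gamma\Pi_t+2\gamma\sum_j\omega_t^j .
\]
\end{lemma}

\begin{proof}
Insert \eqref{identity} into $\|\tilde w_{t+1}\|^2-\|\tilde w_t\|^2=2\langle\Delta_t,\tilde w_{t+1}\rangle-\|\Delta_t\|^2$ to get
\[
V_{t+1}-V_t=-2\gamma\langle B_{t+1}+d_t,\tilde w_{t+1}\rangle-2\gamma\langle B_t-B_{t-1},\Delta_t\rangle-\tfrac12\|\Delta_t\|^2-\tfrac12\|\Delta_{t-1}\|^2 .
\]
The second term on the right is at most $\frac14(\|\Delta_t\|^2+\|\Delta_{t-1}\|^2)$. Since $-B(w^*)=(\nu^*,0,\zeta^*)$, monotonicity and skew-symmetry give
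\begin{align*}
\langle B_{t+1}+d_t,\tilde w_{t+1}\rangle
&\ge\mu\|\tilde x_{t+1}\|^2+\langle\nu_t-\nu^*,\tilde x_{t+1}\rangle+\langle v_{t+1}-v^*,\zeta_t-\zeta^*\rangle\\
&\ge\mu\|\tilde x_{t+1}\|^2+\Pi_t-\langle v^*,\zeta_t-\zeta^*\rangle .
\end{align*}
By \eqref{KKT}, $\lambda^{j,*}(Lz^*)^j=\lambda^{j,*}G_j(x^{i,*})$, and so $\langle v^*,\zeta_t-\zeta^*\rangle=\sum_j\omega_t^j$.
\end{proof}

The next lemma shows that all trajectories eventually obey the same bounds. It relies on the fixed halfspace in $\mathcal H_j$ and on the Slater point. The use of a Slater point to bound dual iterates is familiar from dual subgradient methods \cite{NO}.

\begin{lemma}\label{lem:absorb}
There is $Y$, depending only on the game, the graph and $\gamma$, with the following property. Take any of the three window rules and any initial condition, and let $w^*$ be a point of $\mathcal S$ nearest to $w_0$. Then there is a positive integer $T_1\le C(1+R_0)$ such that
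\[
\max\big\{V_t,\ e_t,\ \|\lambda_{t+1}\|,\ \|u_t^j\|,\ \|q_t^j\|\big\}\le Y\qquad\text{for all }t\ge T_1,\ j\in\mathcal J .
\]
\end{lemma}

\begin{proof}
The constants in the first two steps do not depend on the windows.

\emph{Step 1:} Put $a_t:=1+\sqrt{e_t}$. We show that
\begin{equation}\label{coercive}
\omega_t^j\le Ca_t,\qquad\sqrt{V_{t+1}}\le C(a_t+\Pi_t).
\end{equation}
Either $\mu>0$ or $\Omega$ is bounded, so $x_{t+1}=O(a_t)$. Then $\hat x_t$ and $F(x_{t+1})$ are $O(a_t)$, and so is $y_t$ by \eqref{residual}. The fixed halfspace gives $r_t^j\le-\ell_j(y_t^j;0)\le Ca_t$, which proves the bound on $\omega_t^j$.

By \eqref{residual}, the entries of $Lz_{t+1}$ are then at least $-Ca_t$. They sum to zero, so $Lz_{t+1}=O(a_t)$. The set $\mathcal S$ is invariant under adding kernel vectors of $L$ to $z^*$. Hence $z_0-z^*$ lies in the range of $L$, and by \eqref{alg} so does $z_{t+1}-z^*$. It follows that $z_{t+1}-z^*=O(a_t)$.

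Choose $z^\circ$ satisfying \eqref{share} at $x^\circ$, with $z^\circ-z^*$ in the range of $L$. Then $z^\circ-z^*=O(1)$. By (A3), $\mathcal C$ contains a ball of some radius $\beta>0$ around $\zeta^\circ:=(Ex^\circ,-Lz^\circ)$. Thus \eqref{normal} gives $\langle v_{t+1},\zeta_t-\zeta^\circ\rangle\ge\beta\|v_{t+1}\|$. Also $\langle\nu_t,x_{t+1}-x^\circ\rangle\ge0$. Using \eqref{residual} once more,
\[
\Pi_t\ge\beta\|v_{t+1}\|+\langle E^\top p_{t+1}+\nu_t,x^\circ-x^*\rangle-\langle L\lambda_{t+1},z^\circ-z^*\rangle\ge\beta\|v_{t+1}\|-Ca_t .
\]
Every component of $\tilde w_{t+1}$ is therefore $O(a_t+\Pi_t)$, and \eqref{sandwich} gives \eqref{coercive}.

\emph{Step 2:} Lemma \ref{lem:basic}, \eqref{coercive} and Young's inequality give constants $c_0\in(0,1]$ and $C_0\ge1$ with
\[
V_{t+1}+c_0\sqrt{V_{t+1}}+\tfrac12e_t\le V_t+C_0 .
\]
If $\sqrt{V_{t+1}}>2C_0/c_0$, then $V_{t+1}+\frac{c_0}2\sqrt{V_{t+1}}\le V_t$, and hence $\sqrt{V_{t+1}}\le\sqrt{V_t}-c_0/8$. Consequently,
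\[
\sqrt{V_t}\le\max\big\{2C_0/c_0,\ \sqrt{V_0}-c_0t/8\big\},\qquad e_t\le2(V_t+C_0).
\]
Since $V_0\le\frac54R_0^2$, we have $y_t=O(1+R_0)$ for all $t$. Moreover, there are a constant $Y_0$ and an integer $T_0\le C(1+R_0)$ such that $V_t$, $e_t$, $\|\lambda_{t+1}\|$, $\|\hat x_t\|$ and $\|y_t\|$ are at most $Y_0$ for $t\ge T_0$.

\emph{Step 3:} The point $u_t^j$ is a convex combination of $u_0^j$ and earlier values of $y^j$, so $u_{T_0}^j=O(1+R_0)$. For $t\ge T_0$, each step multiplies $[\|u_t^j\|-Y_0]_+$ by at most $1-1/(\tau_t^j+1)$. All three rules satisfy $\tau_t^j\le\tau_0^j+\sqrt t$. Hence, if $t\ge T_1\ge2T_0$,
\[
[\|u_t^j\|-Y_0]_+\le C(1+R_0)\exp\Big(-\frac{T_1}{2(1+\tau_0^j+\sqrt{T_1})}\Big).
\]
This is at most one for a suitable $T_1\le C(1+R_0)$. Since $q_t^j$ lies between $u_t^j$ and $\hat x_t^i$, we may take $Y=Y_0+1$.
\end{proof}

Enlarge $Y$ so that $\|x^*\|\le Y$ for every v-GNE. Let $M$ be a common Lipschitz constant of the gradients $\nabla G_j$ on the balls $\{\|y\|\le Y\}$. The threshold in Theorem \ref{thm:global} is
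\begin{equation}\label{threshold}
\bar\tau:=\max\{1,\ 8\Lambda M/\gamma\}.
\end{equation}
By \eqref{alg},
\begin{equation}\label{uq}
u_{t+1}^j-q_t^j=-\frac{p_{t+1}^j-p_t^j}{\gamma(\tau_t^j+1)} .
\end{equation}
Lemma \ref{lem:absorb} therefore yields
\begin{equation}\label{eps}
\epsilon_t^j\le\frac M{2\gamma^2\tau_t^j}\|p_{t+1}^j-p_t^j\|^2\le Ce_t\qquad\text{for }t\ge T_1 .
\end{equation}

If $\mu=0$, set $\delta:=0$. If $\mu>0$, then $y_t-Ex^*=O(\sqrt{e_t})$ by \eqref{residual}, and we fix a constant $\delta>0$ such that
\begin{equation}\label{delta}
2\gamma\delta\|y_t-Ex^*\|^2\le\tfrac14e_t .
\end{equation}
With $D_j(u):=G_j(u)-\ell_j(u;x^{i,*})\ge0$, our Lyapunov function is
\[
W_t:=V_t+2\gamma\sum_j\tau_t^jh_j(u_t^j),\qquad h_j(u):=\lambda^{j,*}D_j(u)+\delta\|u-x^{i,*}\|^2 .
\]
Its decrease is measured by
\[
s_t:=\tfrac14e_t+\gamma\delta\|u_{t+1}-Ex^*\|^2 .
\]
Neither $e_t$ nor $s_t$ depends on the choice of $w^*$, because $x^*$ is unique when $\mu>0$.

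\subsection{Convergence analysis}

In the next inequality the linearization error is weighted by the equilibrium multiplier, and not by the current one. This effect was exploited for optimization in \cite{ZL}.

\begin{lemma}\label{lem:descent}
Under each window rule, for every $w^*\in\mathcal S$ and $t\ge0$,
\begin{equation}\label{descent}
W_{t+1}-W_t\le-s_t-\tfrac12e_t+2\gamma\sum_j\lambda^{j,*}\epsilon_t^j .
\end{equation}
\end{lemma}

\begin{proof}
Fix $j$ and $t$, omit these indices, and write $u^+=u_{t+1}^j$. Since $y=(\tau+1)u^+-\tau u$ and $\ell(\cdot;q)$ is an affine minorant of $G_j$,
\[
-r\ge\ell(y;q)=(\tau+1)\ell(u^+;q)-\tau\ell(u;q)\ge(\tau+1)G_j(u^+)-\tau G_j(u)-\epsilon .
\]
Expanding $\ell(y;x^{i,*})$ in the same way gives $\omega\le\lambda^{j,*}\big(\tau D(u)-(\tau+1)D(u^+)+\epsilon\big)$. By convexity of the squared norm, it follows that
\[
\omega+(\tau+1)h(u^+)-\tau h(u)\le\lambda^{j,*}\epsilon+\delta\|y-x^{i,*}\|^2 .
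\]
All three rules satisfy $\tau_{t+1}^j\le\tau+\frac12$, so
\[
\omega+\tau_{t+1}^jh(u^+)-\tau h(u)\le\lambda^{j,*}\epsilon+\delta\|y-x^{i,*}\|^2-\tfrac\delta2\|u^+-x^{i,*}\|^2 .
\]
Multiply by $2\gamma$, sum over $j$, and apply Lemma \ref{lem:basic} and \eqref{delta}.
\end{proof}

\begin{lemma}\label{lem:budget}
The following statements hold for $t\ge T_1$ and every $w^*\in\mathcal S$.
\begin{enumerate}[label=\roman*)]
\item Under \textnormal{(W1)} with all $\tau_0^j\ge\bar\tau$, we have $W_{t+1}\le W_t-s_t$.
\item Under \textnormal{(W2)} or \textnormal{(W3)}, we have $W_{t+1}\le W_t-s_t+b_t$ with $b_t\ge0$. Over the times $t\ge T_1$ of any one period, $\sum b_t\le C$, and the number of alarms is at most a constant $N_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\tau_t^j\ge\bar\tau$, then \eqref{threshold} and \eqref{eps} give $2\gamma\lambda^{j,*}\epsilon_t^j\le\frac18\|p_{t+1}^j-p_t^j\|^2$. These terms add up to at most $\frac12e_t$ in \eqref{descent}. This proves i), and it proves the inequality in ii) with
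\[
b_t:=2\gamma\Lambda\sum_{j:\ \tau_t^j<\bar\tau}\epsilon_t^j .
\]
Within a period, $(\tau_t^j)^2-1$ is the sum of the earlier values of $\chi^j$. Hence, for any $\tau>0$, the sum of $\chi_t^j$ over the times of a period with $\tau_t^j<\tau$ is at most $\tau^2$. By \eqref{eps} and $e_t\le Y$, we have $\epsilon_t^j\le C\min\{\epsilon_t^j,1\}\le C\chi_t^j$. Thus $\sum b_t\le C$.

By \eqref{alarm}, \eqref{eps} and $\lambda_{t+1}^j\le Y$, an alarm requires $\tau_t^j<16YM/\gamma$. Since $\chi_t^j=1$ at an alarm, we may take $N_a=Nm(16YM/\gamma)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}]
By Lemma \ref{lem:budget}, $W_t$ converges for each $w^*\in\mathcal S$, and $\sum_te_t<\infty$. So $\{w_t\}$ is bounded and $\Delta_t\to0$. Under (W2), the errors $\epsilon_t^j$ are summable by \eqref{eps}, and there are finitely many alarms. The windows are therefore bounded by some $\tau_\infty$ under either rule.

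By \eqref{residual}, $y_t-Ex_{t+1}\to0$, and hence $y_t-y_{t-1}\to0$. Since
\[
\|u_{t+1}^j-y_t^j\|\le\frac{\tau_\infty}{\tau_\infty+1}\big(\|u_t^j-y_{t-1}^j\|+\|y_t^j-y_{t-1}^j\|\big),
\]
we get $u_{t+1}-y_t\to0$. By \eqref{uq}, also $q_t-y_t\to0$.

Let $w_{t+1}\to\bar w$ along a subsequence. Along it, $y_t$, $q_t$ and $u_{t+1}$ tend to $E\bar x$. From \eqref{residual} we obtain $-F(\bar x)-E^\top\bar p\in\mathcal N_\Omega(\bar x)$, $L\bar\lambda=0$ and $\zeta_t\to\bar\zeta:=(E\bar x,-L\bar z)$. Passing to the limit in $\ell_j(y_t^j;q_t^j)+r_t^j\le0$ gives $\bar\zeta\in\mathcal C$, and passing to the limit in \eqref{normal} gives $(\bar p,\bar\lambda)\in\mathcal N_{\mathcal C}(\bar\zeta)$. The normal cone of $\mathcal C_j$ is $\{0\}$ at interior points, and it is the ray through $(\nabla G_j(y),1)$ at a boundary point $(y,r)$. Thus $\bar w$ satisfies \eqref{KKT}.

Now take $w^*=\bar w$. Since the windows are bounded, $W_{t+1}\to0$ along the subsequence. As $W_t$ converges, it tends to zero, and $w_t\to\bar w$ by \eqref{sandwich}.
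\end{proof}

\section{Linear convergence}\label{sec:linear}

A semi-global stepsize, or an adaptive stepsize that can only decrease, may make an algorithm permanently slow after a distant start. We now show that, under (W1) and (W3), the initial condition affects the bound only through the length of the transient.

\subsection{Main result}

\begin{theorem}\label{thm:linear}
Let Assumptions \ref{ass:convex}, \ref{ass:monotone} and \ref{ass:graph} hold with $\mu>0$, let $\Omega$ be a polyhedron, and let $\gamma$ satisfy \eqref{step}. Use \textnormal{(W1)} with all $\tau_0^j\ge\bar\tau$, or use \textnormal{(W3)}. Then there are $C>0$ and $\varrho\in(0,1)$ such that, for every initial condition, the iterates of \eqref{alg} satisfy
\[
\|x_t-x^*\|\le\dist(w_t,\mathcal S)\le C\varrho^{\,t-T}\qquad\text{for all }t\ge T:=C(1+R_0).
\]
\end{theorem}

\begin{remark}
Accuracy $\varepsilon\in(0,1)$ is reached after $O(1+R_0+\log(1/\varepsilon))$ iterations, however fast the constraints grow away from the equilibrium. The multipliers need not be unique. A private nonlinear constraint can be written as a coupling constraint to which the other agents contribute zero, so such constraints are covered as long as Assumption \ref{ass:convex} holds for the enlarged system.
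\end{remark}

\subsection{Convergence analysis}

We first prove an error bound of the type known for degenerate KKT systems \cite{HG}.

\begin{lemma}\label{lem:EB}
Let $\mu>0$ and let $\Omega$ be a polyhedron. There is a constant $\bar s>0$ such that $s_t\le\bar s$ implies $\dist(w_{t+1},\mathcal S)^2\le Cs_t$.
\end{lemma}

\begin{proof}
Put $\sigma:=\sqrt{s_t}$, assumed small, and write $(x,z,p,\lambda)=w_{t+1}$. By \eqref{residual} and \eqref{uq}, the vectors $x-x^*$, $y_t-Ex^*$ and $q_t-Ex^*$ are $O(\sigma)$. In particular, $\nu_t\in\mathcal N_\Omega(x^*)$.

We have $(p^j,\lambda^j)=\kappa_1(\nabla G_j(q_t^j),1)+\kappa_2(\nabla G_j(0),1)$, where $\kappa_1,\kappa_2\ge0$ and each coefficient vanishes unless its halfspace is active at $\zeta_t^j$. If $\kappa_2>0$, then
\[
\ell_j(y_t^j;0)\ge\ell_j(y_t^j;q_t^j)=G_j(x^{i,*})+O(\sigma).
\]
For small $\sigma$ this forces $\ell_j(x^{i,*};0)=G_j(x^{i,*})$. An affine minorant that touches $G_j$ is tangent to it, so $\nabla G_j(0)=\nabla G_j(x^{i,*})$. In all cases, therefore,
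\begin{equation}\label{pj}
p^j=\lambda^j\big(\nabla G_j(x^{i,*})+O(\sigma)\big).
\end{equation}
The larger of the two linearizations at $y_t^j$ lies between $\ell_j(y_t^j;q_t^j)$ and $G_j(y_t^j)$, so it equals $G_j(x^{i,*})+O(\sigma)$. With $\mathcal A:=\{j:\lambda^j>0\}$, we deduce from \eqref{residual} that
\begin{equation}\label{approx}
\begin{gathered}
F(x^*)+\nabla G(x^*)^\top\lambda+\nu_t=O(\sigma)(1+\|\lambda\|),\qquad L\lambda=O(\sigma),\\
[G(x^*)-Lz]_+=O(\sigma),\qquad(G(x^*)-Lz)^j=O(\sigma)\ \text{ for }j\in\mathcal A .
\end{gathered}
\end{equation}

Next we bound $\lambda$. Let $\lambda_c\ge0$ be the mean of its $N$ blocks, so that $\lambda=1_N\otimes\lambda_c+O(\sigma)$. Fix $k$. If $(i,k)\notin\mathcal A$ for some $i$, the $k$th entry of $\lambda_c$ is $O(\sigma)$. Otherwise, summing the last relation in \eqref{approx} over $i$ shows that the $k$th entry of $g(x^*)$ is $O(\sigma)$. Hence $\langle\lambda_c,g(x^*)\rangle=O(\sigma)(1+\|\lambda\|)$. Multiplying the first relation in \eqref{approx} by $x^\circ-x^*$ and using convexity gives
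\[
-\langle\lambda_c,g(x^\circ)\rangle\le\langle F(x^*),x^\circ-x^*\rangle+C\sigma(1+\|\lambda\|).
\]
By (A3), $\|\lambda\|\le C$ for small $\sigma$.

Thus $(z,\lambda,\nu_t)$ satisfies, with residual $O(\sigma)$, the following linear system in $(z',\lambda',\nu')$:
\begin{gather*}
F(x^*)+\nabla G(x^*)^\top\lambda'+\nu'=0,\quad\nu'\in\mathcal N_\Omega(x^*),\quad L\lambda'=0,\quad\lambda'\ge0,\quad G(x^*)\le Lz',\\
(G(x^*)-Lz')^j=0\ \text{ for }j\in\mathcal A,\qquad(\lambda')^j=0\ \text{ for }j\notin\mathcal A .
\end{gather*}
There are finitely many such systems, one for each $\mathcal A$. The unsolvable ones have residuals bounded away from zero, so ours is solvable for small $\sigma$. Hoffman's bound gives a solution within $O(\sigma)$. With $(p')^j:=(\lambda')^j\nabla G_j(x^{i,*})$, the point $(x^*,z',p',\lambda')$ belongs to $\mathcal S$, and $p-p'=O(\sigma)$ by \eqref{pj}.
\end{proof}

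\begin{proof}[Proof of Theorem \ref{thm:linear}]
Let $U_t$ be the minimum of $W_t$ over $w^*\in\mathcal S$. It is attained, and $U_t\ge\frac34\dist(w_t,\mathcal S)^2$, both by \eqref{sandwich}. Put $T_2:=T_1$ under (W1). Under (W3), let $T_2$ be the smallest power of two with $T_2\ge T_1$.

\emph{Step 1:} We show that the windows and $U_t$ are bounded by constants for $t\ge T_2$. Under (W3), consider a period $[K,2K)$ with $K\ge T_2$. All windows equal one at time $K$, so $W_K\le C$ for the point $w^*$ of Lemma \ref{lem:absorb}. Lemma \ref{lem:budget} gives
\begin{equation}\label{period}
\sum_{K\le t<2K}s_t\le C .
\end{equation}
With \eqref{eps}, it follows that $(\tau_t^j)^2\le1+N_a+C$ in this period. Under (W1) the windows are constant. In both cases Lemma \ref{lem:absorb} now gives $U_t\le C$.

\emph{Step 2:} There is a constant $C_1>0$ with
\begin{equation}\label{UEB}
U_{t+1}\le C_1s_t\qquad\text{for }t\ge T_2 .
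\end{equation}
If $s_t>\bar s$, this follows from Step 1. If $s_t\le\bar s$, it follows from Lemma \ref{lem:EB}, \eqref{sandwich}, the bound on the windows, and $h_j(u_{t+1}^j)\le(\Lambda M/2+\delta)\|u_{t+1}^j-x^{i,*}\|^2$.

Put $\varrho_1:=C_1/(C_1+1)$. By \eqref{UEB}, $U_{t+1}\le U_t-s_t$ implies $U_{t+1}\le\varrho_1U_t$. Under (W1), Lemma \ref{lem:budget} gives the former inequality for all $t\ge T_2$, and the theorem follows. It remains to treat (W3).

\emph{Step 3:} We find constants $C_2\ge1$ and $\bar U>0$ such that, for $t\ge T_2$,
\begin{equation}\label{onestep}
U_{t+1}\le
\begin{cases}
\varrho_1U_t,&\text{if }U_t\le\bar U\text{ and there is no alarm at time }t,\\
C_2U_t,&\text{in all cases.}
\end{cases}
\end{equation}
Let $w^*$ attain $U_t$. The vectors $\hat x_t-x^*$ and $u_t-Ex^*$ are $O(\sqrt{U_t})$, and so is $q_t-Ex^*$. Since $r_t^j\le-\ell_j(y_t^j;q_t^j)$ and $\ell_j(q_t^j;x^{i,*})\le G_j(q_t^j)$,
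\[
\omega_t^j\le\lambda^{j,*}\big\langle\nabla G_j(x^{i,*})-\nabla G_j(q_t^j),\,y_t^j-q_t^j\big\rangle\le C\sqrt{U_t}\,\big(\sqrt{e_t}+\sqrt{U_t}\big).
\]
Lemma \ref{lem:basic} gives $e_t\le U_t+2\gamma\sum_j\omega_t^j$, and hence $e_t\le CU_t$. The second line of \eqref{onestep} now follows from \eqref{descent} and \eqref{eps}.

We also have $\|\lambda_{t+1}-\lambda^*\|\le\|\tilde w_t\|+\|\Delta_t\|\le C\sqrt{U_t}$. If there is no alarm, then
\[
2\gamma\sum_j\lambda^{j,*}\epsilon_t^j\le\tfrac1{16}\|p_{t+1}-p_t\|^2+C\sqrt{U_t}\,e_t\le\big(\tfrac14+C\sqrt{U_t}\big)e_t .
\]
This is at most $\frac12e_t$ when $U_t\le\bar U$ and $\bar U$ is small. Then \eqref{descent} gives $U_{t+1}\le U_t-s_t$, which proves the first line.

\emph{Step 4:} Let $K\ge T_2$ be a power of two. By \eqref{period} and \eqref{UEB}, there is $t_0\in(K,2K]$ with $U_{t_0}\le C/K$. Put $A:=(C_2/\varrho_1)^{N_a}$. Once $K$ exceeds a constant, we have $A^2U_{t_0}\le\bar U$ and $A^{1/K}\le\varrho_1^{-1/2}$. We can choose such a $K$ with $K\le C(1+R_0)$.

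The interval $[t_0,t)$ meets at most $2+(t-t_0)/K$ periods, and each contains at most $N_a$ alarms. Induction with \eqref{onestep} therefore gives
\[
U_t\le A^{2+(t-t_0)/K}\varrho_1^{\,t-t_0}U_{t_0}\le\varrho_1^{(t-t_0)/2}\,\bar U\qquad\text{for all }t\ge t_0 .
\]
The last bound maintains the condition $U_t\le\bar U$ along the induction. The theorem follows with $\varrho=\varrho_1^{1/4}$.
\end{proof}

\section{Partial-decision information setting}\label{sec:partial}

Suppose now that the agents cannot observe the full action profile. As in \cite{Pavel,BG,LPAL}, agent $i$ stores an estimate $\mathbf x^i\in\R^n$ whose $i$th block is its own action. Let $\mathbf x=\col\{\mathbf x^i\}$, and let $\mathcal R$ be the matrix that selects the actions, so that $\mathcal R\mathbf x=x$ and $\mathcal R\mathcal R^\top=I$. For a consensus gain $c>0$, define
\[
\mathbf F(\mathbf x):=\col\{\nabla_{x^i}J_i(\mathbf x^i)\},\quad
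\mathbf F_a(\mathbf x):=\mathcal R^\top\mathbf F(\mathbf x)+c(L_G\otimes I_n)\mathbf x,\quad
\boldsymbol\Omega:=\{\mathbf x:\mathcal R\mathbf x\in\Omega\}.
\]
We replace the first line of \eqref{alg} by
\begin{equation}\label{partial}
\mathbf x_{t+1}=P_{\boldsymbol\Omega}\big(\mathbf x_t-2\gamma\mathbf F_a(\mathbf x_t)+\gamma\mathbf F_a(\mathbf x_{t-1})-\gamma\mathcal R^\top E^\top\hat p_t\big),
\end{equation}
and keep the other lines with $x_t=\mathcal R\mathbf x_t$. Only neighbors exchange data. Now $w=(\mathbf x,z,p,\lambda)$, and $\mathcal S$ consists of the solutions of \eqref{KKT} with the first component replaced by $\mathbf x^*:=1_N\otimes x^*$. Let $\sigma_2$ be the smallest positive eigenvalue of $L_G$.

\begin{theorem}\label{thm:partial}
Let Assumptions \ref{ass:convex} and \ref{ass:graph} hold, and let $F$ be $\theta$-Lipschitz and $\mu$-strongly monotone on $\R^n$ with $\mu>0$. Suppose that
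\[
c>\frac{\theta(\theta+\mu)}{\mu\sigma_2},\qquad0<\gamma\le\frac1{4\max\{\theta+ck_L+\sqrt m,\ k_L\}} .
\]
Then there is $\bar\tau$, independent of the initial condition, such that the algorithm with \eqref{partial} has the following properties.
\begin{enumerate}[label=\roman*)]
\item Under \textnormal{(W1)} with all $\tau_0^j\ge\bar\tau$, or under \textnormal{(W2)}, $w_t$ converges to a point of $\mathcal S$ from every initial condition. In particular, $\mathbf x_t\to\mathbf x^*$.
\item If $\Omega$ is a polyhedron, then under \textnormal{(W1)} with all $\tau_0^j\ge\bar\tau$, or under \textnormal{(W3)}, the bound of Theorem \ref{thm:linear} holds with $\mathbf x_t-\mathbf x^*$ in place of $x_t-x^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
The map $\mathbf F$ is $\theta$-Lipschitz, so $\mathbf F_a$ is $(\theta+ck_L)$-Lipschitz. We recall the restricted monotonicity estimate of \cite{Pavel,BG}. Write $\mathbf x=1_N\otimes\bar x+\mathbf x^\perp$, where the blocks of $\mathbf x^\perp$ sum to zero. Since $\|\mathbf F(\mathbf x)-F(\bar x)\|\le\theta\|\mathbf x^\perp\|$,
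\[
\langle\mathbf F_a(\mathbf x)-\mathbf F_a(\mathbf x^*),\mathbf x-\mathbf x^*\rangle\ge\mu\|\bar x-x^*\|^2-2\theta\|\bar x-x^*\|\|\mathbf x^\perp\|+(c\sigma_2-\theta)\|\mathbf x^\perp\|^2 .
\]
By the choice of $c$, the right side is at least $\bar\mu\|\mathbf x-\mathbf x^*\|^2$ for some $\bar\mu>0$.

The algorithm is \eqref{alg} with $(F,E,\Omega)$ replaced by $(\mathbf F_a,E\mathcal R,\boldsymbol\Omega)$, and $\|E\mathcal R\|=\sqrt m$. Sections \ref{sec:global} and \ref{sec:linear} invoke monotonicity only in Lemma \ref{lem:basic}, between an iterate and an equilibrium. They therefore apply with $\bar\mu$ in place of $\mu$ and with the Slater point $1_N\otimes x^\circ$, once the stationarity conditions are identified. For this, note that $\mathcal N_{\boldsymbol\Omega}(\mathbf x)=\mathcal R^\top\mathcal N_\Omega(\mathcal R\mathbf x)$ and
\[
\mathbf F_a(\mathbf x^*)+\mathcal R^\top E^\top p+\mathcal R^\top\nu=\mathcal R^\top\big(F(x^*)+E^\top p+\nu\big).
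\]
Since $\mathcal R^\top$ preserves norms, stationarity at $\mathbf x^*$ is the first condition in \eqref{KKT}, with the same residual. Stationarity is needed only at $\mathbf x^*$: in the proof of Theorem \ref{thm:global}, $e_t\to0$ already gives $\mathbf x_t\to\mathbf x^*$, and in Lemma \ref{lem:EB} we have $\mathbf x_{t+1}-\mathbf x^*=O(\sigma)$.
\end{proof}

\section{Examples}\label{sec:examples}

Both examples have $N=2$, $m=1$, $\Omega=\R^n$ and a single edge of weight one, so that $k_L=2$.

\begin{example}[The transient]
Let $x^i\in\R$, $J_i=(x^i)^2+x^1x^2$ and $g_i=(x^i)^2-1$. It is shown in \cite{LPAL} that the standard primal-dual algorithm has divergent trajectories in this game for every fixed stepsize. Here $\mu=1$ and $\theta=3$, so Theorems \ref{thm:global} and \ref{thm:linear} apply with $\gamma=1/16$. The same stepsize works if $g_i$ is replaced by $\exp((x^i)^2)-2$.

For the quadratic constraints, start from $x_0=z_0=p_0=u_0=0$, $\lambda_0=(\eta,\eta)$ with $\eta>0$, and $w_{-1}=w_0$. Then $R_0=\sqrt2\,\eta$, and $\lambda^*=0$ on $\mathcal S$. By symmetry $Lz_t=0$, and the fixed halfspace gives $r_t^j\le1$. Hence $\lambda_t^j\ge\eta-\gamma t$. The linear dependence of $T$ on $R_0$ in Theorem \ref{thm:linear} therefore cannot be improved. The continuous-time primal-dual dynamics have a transient of the same order, since from this point their multipliers equal $[\eta-t]_+$.
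\end{example}

\begin{example}[The window threshold]
Fix $\Lambda,M>0$. Let $x^i\in\R^2$, $J_i=\frac12\|x^i-(1+\Lambda M,0)\|^2$ and $g_i=\frac M2(\|x^i\|^2-1)$. The v-GNE is $x^{i,*}=(1,0)$ with multiplier $\Lambda$, and $\nabla g_i$ is $M$-Lipschitz. By \eqref{threshold}, every fixed window $\tau\ge\max\{1,8\Lambda M/\gamma\}$ gives convergence.

Near an equilibrium only the moving halfspace is active, and the update is smooth. It commutes with reflection of the second coordinates, so these coordinates decouple in its Jacobian. With $\alpha=1/(\tau+1)$, their linearized dynamics for each agent are
\begin{align*}
x_{t+1}&=x_t-\gamma(\hat x_t+\hat p_t),&q_t&=(1-\alpha)u_t+\alpha\hat x_t,\\
p_{t+1}&=\Lambda Mq_t,&u_{t+1}&=q_t-\alpha(p_{t+1}-p_t)/\gamma .
\end{align*}
For $\tau\ge1$, the $5\times5$ matrix acting on $(x_t,x_{t-1},p_t,p_{t-1},u_t)$ has trace
\[
1-2\gamma+(1-\alpha)\Big(1-\frac{\alpha\Lambda M}\gamma\Big)\le2-\frac{\Lambda M}{4\gamma\tau}.
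\]
If $1\le\tau<\Lambda M/(28\gamma)$, the trace is below $-5$. Some eigenvalue then lies outside the unit disk, and the equilibrium is unstable. Stability thus requires a fixed window of the order given in \eqref{threshold}, and no single fixed window stabilizes all games. This is the reason for (W2) and (W3).
\end{example}

\section{Conclusion}\label{sec:conclusion}

We gave an explicit distributed algorithm for GNE seeking whose fixed stepsize does not depend on the constraint functions or on the initial condition. For convex constraints with locally Lipschitz gradients and a Slater point, it converges globally in Lipschitz games that are strongly monotone, or monotone with bounded action sets. The curvature of the constraints is absorbed by averaging windows, which are either sufficiently long or tuned locally. In strongly monotone games with polyhedral action sets, sufficiently long fixed windows and restarted windows give a linear rate independent of the initial condition, after a transient of length $O(1+R_0)$. We have not estimated the rate in terms of the game data, and nondifferentiable constraints are not covered.

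\end{document}
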